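# The Limits of Efficient Reinforcement Learning on Linear Systems: Constrained LQG Control Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory generation lets a reinforcement learning (RL) algorithm train on a linear plant without operating it. Once data are no longer scarce, the question is whether a near-optimal controller can be found efficiently when the actuators saturate or the cost is convex but not quadratic. Without noise, this is a convex program. With a quadratic cost and no constraints, it is solved by a Riccati equation.

We prove that with Gaussian noise the problem is PSPACE-complete, even for a known, stable, fully observed, time-invariant plant. Linear-quadratic-Gaussian (LQG) control with input saturation is PSPACE-hard to approximate within any polynomial factor. It is PSPACE-hard to tell whether output limits can be respected with probability near one or only with probability near zero. If a convex cost is seen only through evaluations, exponentially many trajectories are needed unconditionally. In contrast, for every norm cost on trajectories of dimension $N$, affine output feedback is within a factor $O(\log N)$ of the best nonlinear policy. For the $\ell_1$ cost the worst-case factor is $\Theta(\sqrt{\log N})$.

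## 1 Introduction

RL is often applied to linear plants because practical objectives fall outside linear-quadratic theory. Costs involve absolute or peak deviations, actuators saturate, and outputs have limits. Cui et al. (2022) showed that data need not be the bottleneck. Using the fundamental lemma (Willems et al., 2005), they turn one noise-free record into arbitrarily many closed-loop trajectories, and they train static linear policies on $\ell_1$ costs.

Two lines of work bear on the computation that remains. The first concerns restricted policies. Stabilization by static output feedback is NP-hard (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026) and complete for the existential theory of the reals (Liu, 2026). That obstruction disappears when the controller sees the state or has enough memory.

The second concerns unrestricted policies. PSPACE-hardness is classical for discrete or nonconvex sequential problems (Papadimitriou, 1985; see Blondel and Tsitsiklis, 2000). Two-stage stochastic linear programs are #P-hard at exponentially small error (Dyer and Stougie, 2006; Hanasusanto et al., 2016), but sampling solves them to moderate accuracy. For many stages, Dyer and Stougie proved PSPACE-hardness when decisions change the probabilities, and left open the case where they do not. Shapiro and Nemirovski (2005) argued, without a hardness proof, that moderate accuracy is then intractable too.

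Meanwhile, stochastic predictive control and online control usually settle for affine policies (Mesbah, 2016; Agarwal et al., 2019). This leaves the question that motivates trajectory generation: *With unlimited trajectories of a linear system, can a near-optimal policy for a convex objective be found efficiently?*

This paper answers the question. To our knowledge, the following results are new.

1) Theorem 1 shows that LQG control with input saturation is PSPACE-complete, and stays hard at enormous approximation factors. It also covers safety constraints and the $\ell_1$ cost. Corollary 1 rules out efficient RL algorithms, and even small policy networks, under standard complexity assumptions. Lemma 2 settles the two questions on multistage programs above.

2) Theorem 2 gives an unconditional exponential lower bound for algorithms that only evaluate the cost on trajectories.

3) Theorem 3 shows that affine policies lose only a logarithmic factor for norm costs, also under partial observation. The closest guarantees we know concern two-stage robust programs and have polynomial factors (Bertsimas and Goyal, 2012).

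## 2 Preliminaries and problem formulation

### 2.1 Notations

Vector inequalities are componentwise, and $t_+=\max(t,0)$. For a vector $p$ indexed by a set $S$ and for $S'\subseteq S$, we write $p(S')=\sum_{s\in S'}p(s)$. A *seed* is a random element independent of the noise under discussion. We write $|\varphi|$ for the length of a quantified Boolean formula $\varphi$. Deciding whether $\varphi$ is true is PSPACE-complete.

### 2.2 Problem formulation

The plant is
$$x(k+1)=Ax(k)+Bu(k)+Ew(k),\qquad y(k)=Cx(k),\qquad x(0)=0,\tag{1}$$
with $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^q$, and independent $w(k)\sim\mathcal N(0,I)$. A *policy* chooses $u(k)$ as any measurable function of $x(0),\dots,x(k)$ and a seed. Given a horizon $K$, a vector $r$ and a weight $\rho\ge0$, we optimize over all policies:
$$J_Q^*=\inf\ \mathbb E\sum_{k=1}^K\big(\|y(k)-r\|_2^2+\rho\|u(k-1)\|_2^2\big)\quad\text{subject to }\|u(k)\|_\infty\le1,\tag{Q}$$
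$$P^*=\sup\ \mathbb P\big(y(k)\le r\text{ for }k=1,\dots,K\big),\tag{S}$$
$$J_L^*=\inf\ \mathbb E\sum_{k=1}^K\big(\|y(k)\|_1+\|u(k-1)\|_1\big).\tag{L}$$

The data are rational and $K$ is written in unary. The algorithm is given the matrices, so it can generate any number of trajectories under any policy. Hardness in this model therefore applies to RL with a perfect trajectory generator.

## 3 Hardness of State-Feedback Control

In this section we make the controller act as the prover in an interactive proof. The obstacle is convexity, which lets the controller blend incompatible moves. We use a game whose memory of those moves takes only polynomially many values. A blend is then just a randomized strategy and gives no advantage. The long memory that the game needs is held in the noise, which the controller cannot alter.

### 3.1 Games as linear equations

A *layered game* has a finite state set $S$, a start state $s_0$, an accepting set $S_{\rm acc}$, and maps $\delta_t:S\times\{0,1\}\to S$ for layers $t=1,\dots,L$, where $L\ge2$. Layer $t$ takes a bit $b$ and changes the state from $s$ to $\delta_t(s,b)$.

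In a *move layer* the player chooses $b$. In a *coin layer*, $b$ is a prescribed one of the independent fair bits $\xi_1,\dots,\xi_h$. A coin is revealed when it is first read, and later layers may read it again. The *value* is the largest achievable probability of ending in $S_{\rm acc}$.

**Lemma 1.** *From $\varphi$ one can construct in polynomial time a layered game, with all maps tabulated, whose value is $1$ if $\varphi$ is true and at most $1/4$ otherwise.*

This is the protocol of Shamir (1992) and Shen (1992), with the verifier's memory accounted for. The small memory of such verifiers is also used in streaming proofs (Cormode et al., 2011). Appendix A.1 gives the details.

Introduce real variables $f_t(s,b)$ and $c_1,\dots,c_h$, collected in $v\in\mathbb R^D$. Let $p_1$ be the indicator of $s_0$, and let $p_{t+1}(s')=\sum_{\delta_t(s,b)=s'}f_t(s,b)$. As in the occupation-measure program of Manne (1960), consider the equations
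$$\begin{aligned}
&f_t(s,0)+f_t(s,1)=p_t(s)&&\text{for all }t,s,\\
&\textstyle\sum_sf_t(s,1)=c_i,\quad\sum_sf_t(s,0)=1-c_i&&\text{if layer $t$ reads }\xi_i,\\
&p_{L+1}(S_{\rm acc})=1.
\end{aligned}\tag{2}$$
Write them as $Mv=e$. Each column of $M$ has $\ell_1$ norm at most $2L$. Define the defect
$$\Delta(v)=\|Mv-e\|_1+\|c-\xi\|_1+\sum_{t,s,b}\operatorname{dist}\big(f_t(s,b),[0,1]\big).$$
Call a random $v$ *causal* if $f_t$ depends only on a seed and the coins read in layers $1,\dots,t$, and the same holds for $c_i$ when $\xi_i$ is first read in layer $t$.

**Lemma 2.** *If the value is $1$, some causal $v\in\{0,1\}^D$ has $\Delta(v)=0$ surely. If the value is at most $1/4$, every causal $v$ satisfies $\mathbb P\big(\Delta(v)\ge1/(8L)\big)\ge1/2$.*

**Proof.** For the first claim, take $c=\xi$ and let $f_t$ indicate the pair $(s,b)$ used by a deterministic winning strategy.

For the second, obtain $v'$ from $v$ by replacing $c$ with $\xi$ and clipping $f$ to $[0,1]$. Then $\|Mv'-e\|_1\le2L\Delta(v)$. From now on $f_t$ and $p_t$ refer to $v'$. Put $\bar f_t(s)=f_t(s,0)+f_t(s,1)$.

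In a move layer let $\pi_t(b\mid s)=f_t(s,b)/\bar f_t(s)$, or $1/2$ if $\bar f_t(s)=0$. In a coin layer let $\pi_t(\cdot\mid s)$ be the point mass at the coin. This defines a legal randomized strategy. Let $\mu_t$ be the law of its state before layer $t$, given the coins and the seed.

Pushing forward by $\delta_t$ does not increase the $\ell_1$ norm, so
$$\|p_{t+1}-\mu_{t+1}\|_1\le\|f_t-\bar f_t\pi_t\|_1+\|\bar f_t-p_t\|_1+\|p_t-\mu_t\|_1 .$$
The first term on the right vanishes in a move layer. In a layer reading $\xi_i$ it equals $2\sum_sf_t(s,1-\xi_i)$, which is twice the residual of one coin equation in (2). The second term is the residual of the first line of (2). Summing over $t$ and using the last line of (2) gives
$$1-\mu_{L+1}(S_{\rm acc})\le2\|Mv'-e\|_1\le4L\Delta(v).\tag{3}$$
Since $\mathbb E\,\mu_{L+1}(S_{\rm acc})\le1/4$, the left side is at least $1/2$ with probability at least $1/2$. ∎

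Minimizing $\mathbb E\|Mv-e\|_1$ over causal $v$ with $c=\xi$ and $0\le f\le1$ is a multistage stochastic linear program. Its only randomness consists of independent fair bits on the right-hand side. By (3), its optimum is either $0$ or at least $3/8$. Such programs are therefore PSPACE-hard even at constant accuracy.

### 3.2 Gaussian noise and time invariance

A *schedule* is a list of vector blocks $t_1,\dots,t_T$, each designated a decision or a noise, together with an output $z=\sum_jP_jt_j$. The matrices $P_j$ are integer, and the noise entries are independent standard Gaussians. A *strategy* chooses each decision from the earlier noises and a seed. The next lemma uses absolute values to make the controller convert Gaussians into coins.

**Lemma 3.** *From $\varphi$ one can construct in polynomial time a schedule with decisions $u\in\mathbb R^D$ and noises $g_0,\dots,g_h$, whose first block is $g_0$, and a function $\beta(g)=\sum_i\beta_i|g_i|$. All coefficients are polynomially bounded integers, and $\beta_i>0$. The excess $X=\|z\|_1-\beta(g)$ has these properties.*

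*(i) $X\ge0$ for all $u,g$, and $X=0$ if $u=0$ and $g_0=0$.*

*(ii) If $\varphi$ is true, some strategy has $\|u\|_\infty\le|g_0|$ and $\mathbb EX\le1$.*

*(iii) If $\varphi$ is false, every strategy has $\mathbb P(X\ge64)\ge1/4$.*

**Proof.** Index $u$ like $v$. List $g_0$ first, and then the decisions in the order of their layers. Insert $g_i$ just before the decisions of the layer that first reads $\xi_i$. Put $\Lambda=2048hL$, and let $z$ be $1024L$ times the vector with components
$$Mu-eg_0,\qquad 2u_j\ \text{ and }\ 2(g_0-u_j)\quad(j\le D),\qquad \Lambda g_i-(2u_{c_i}-g_0)\quad(1\le i\le h).$$
Set $\beta(g)=1024L\big(\Lambda\sum_{i\ge1}|g_i|+(2D-h)|g_0|\big)$.

For $g_0\ne0$, write $a=|g_0|$, $v=u/g_0$ and $\xi_i=\mathbf 1\{g_0g_i>0\}$. The $\xi_i$ are independent fair bits, and they are independent of $(g_0,|g_1|,\dots,|g_h|)$. Adding that vector to the seed makes $v$ causal.

With $d_i=(2\xi_i-1)(\xi_i-c_i)$, we have
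$$\begin{aligned}
|2u_j|+|2(g_0-u_j)|&=2a+4a\operatorname{dist}(v_j,[0,1]),\\
|\Lambda g_i-g_0(2c_i-1)|&\ge\Lambda|g_i|-a+2ad_i .
\end{aligned}$$
If $d_i<0$, then $\operatorname{dist}(c_i,[0,1])=|d_i|$. Hence $2d_i+4\operatorname{dist}(c_i,[0,1])\ge2|c_i-\xi_i|$ in all cases. Summing the components gives
$$X\ge1024L\,a\,\Delta(v).\tag{4}$$
Thus $X\ge0$, by continuity also at $g_0=0$. The rest of (i) follows by substitution.

For (ii), take $u=g_0v$ with $v$ from Lemma 2. Then $X=2048L\sum_{i\ge1}(a-\Lambda|g_i|)_+$. Since $\mathbb P(|g_i|\le t)\le t$, each summand has mean at most $\mathbb Ea^2/\Lambda=1/\Lambda$. So $\mathbb EX\le1$.

For (iii), apply Lemma 2 conditionally on $g_0$, and use (4) with $\mathbb P(a\ge1/2)\ge1/2$. ∎

A schedule becomes a time-invariant plant if a new copy of it starts at every step. Let $u(k)$ contain one block $t_j(k)$ for each decision, and let $w(k)$ contain one for each noise. With $x_0\equiv0$, define
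$$x_j(k+1)=x_{j-1}(k)+P_jt_j(k)\quad(1\le j\le T),\qquad y(k)=x_T(k).\tag{5}$$
Append a state that stores $w(k-1)$, so that the policy sees all past noise. The matrix $A$ is nilpotent, and
$$y(k)=\sum_{j=1}^TP_j\,t_j(k-T-1+j),$$
where blocks at negative times are zero. Call the blocks in this sum *round $k$*. Different rounds use different variables.

A round with $k\ge T$ is *complete*. Any policy induces a strategy for it, with the noise of the other rounds as part of the seed. Conversely, a policy can run any strategy separately in each round. In a round with $1\le k<T$, an initial segment of the blocks is zero, including $g_0$, while the last block is still available.

### 3.3 Complexity of optimal control

**Theorem 1.** *Given $\varphi$ and an integer $\lambda\ge1$, one can construct, in time polynomial in $|\varphi|$ and $\lambda$, an instance of each of (Q), (S) and (L) and an integer $j_0$, such that the following bounds hold.*

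| Problem | $\varphi$ true | $\varphi$ false |
|---|---|---|
| (Q), for every $\rho\ge0$ | $J_Q^*\le2^{-\lambda}+\rho Km$ | $J_Q^*\ge2$ |
| (S) | $P^*\ge1-2^{-\lambda}$ | $P^*\le2^{-\lambda}$ |
| (L) | $J_L^*\le j_0$ | $J_L^*\ge j_0+10$ |

*In these instances $A$ is nilpotent, and $j_0$ and the entries of $A,B,C,E,r$ are polynomially bounded integers. Conversely, for arbitrary instances, $J_Q^*$ and $J_L^*$ can be computed to within $2^{-\lambda}$ in space polynomial in $\lambda$ and the instance size.*

Take $\lambda=|\varphi|$ and $\rho=2^{-\lambda}/(Km)$. Then (Q) is PSPACE-hard to approximate within a factor $2^{s^c}$, where $s$ is the instance size and $c>0$ is a constant. An inverse-polynomial $\rho$ already gives any polynomial factor. Also, (L) has no fully polynomial approximation scheme unless P = PSPACE.

Problem (L) follows directly from Lemma 3. For the other two, we run many copies of the schedule side by side. Their total $\ell_1$ norm concentrates, which turns a small gap in expectation into a constraint that is either met or violated.

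**Proof.** *Problem (L).* Apply (5) to the schedule of Lemma 3, multiply the output by $D$, and take $K=T$. Let $b_0$ be the sum of the means of $\beta$ over rounds $1,\dots,T$. It equals $\sqrt{2/\pi}$ times a known, polynomially bounded integer.

If $\varphi$ is true, use the strategy of (ii) in round $T$ and zero inputs elsewhere. By (i) and (ii), the cost is at most $D(b_0+2)$. If $\varphi$ is false, (i) and (iii) show that every policy costs at least $D(b_0+16)$. Choose an integer $j_0$ between $D(b_0+2)$ and $D(b_0+2)+2$.

*Repetition.* Stack $R$ independent copies of the schedule block by block, where $R$ is at least the output dimension of one copy. Let $z$ now be the stacked output, and put $Z=\|z\|_1$. Choose an integer $\Theta$ with
$$R(\mathbb E\beta+2)\le\Theta\le R(\mathbb E\beta+4).$$

For one copy, both $\beta$ and the output norm under the strategy of (ii) are at most $\operatorname{poly}(|\varphi|)\|g\|_1$. They are therefore sub-Gaussian with polynomial parameter. By Hoeffding's inequality, a sum of $R$ independent copies of either deviates from its mean by more than $R$ with probability at most $2e^{-R/H}$, where $H=\operatorname{poly}(|\varphi|)$. The same holds for $\beta$ with some noises set to zero. Put
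$$\eta=2e^{-R/H}+2Re^{-R^2/2},$$
and take $R$ large enough that $\eta\le1/56$.

Suppose $\varphi$ is true. Use (ii) in every copy of a complete round, and zero decisions in the other rounds. In each round, with probability at least $1-\eta$,
$$Z\le\Theta\quad\text{and all decisions lie in }[-R,R].\tag{6}$$

Suppose $\varphi$ is false, and fix a complete round and any policy. Property (iii) applies to each copy, with the other copies placed in the seed. The fraction of copies with $X\ge64$ thus has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that case the excesses sum to at least $8R$. The values of $\beta$ sum to at least $R(\mathbb E\beta-1)$, except with probability $\eta$. Hence
$$\mathbb P(Z\ge\Theta+3R)\ge1/8 .$$
This bound also holds conditionally on everything before the round starts.

Below we append one final decision block. Let $T$ be the resulting number of blocks, which does not depend on $R$, and take $K=6\lambda T$. Rounds $T,2T,\dots,K$ occupy disjoint time intervals, and $(7/8)^6<1/2$. So for false $\varphi$ and every policy,
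$$\mathbb P\big(Z\ge\Theta+3R\text{ in some round }k\le K\big)\ge1-2^{-\lambda}.\tag{7}$$

*Problem (S).* Append a decision vector $s$, and choose $y$ and $r$ so that $y\le r$ reads
$$z-s\le0,\qquad -z-s\le0,\qquad\textstyle\sum_ls_l\le\Theta .$$
These inequalities imply $Z\le\Theta$. Conversely, if $Z\le\Theta$, the choice $s_l=|z_l|$ satisfies them. For true $\varphi$, (6) gives $P^*\ge1-K\eta$. For false $\varphi$, (7) gives $P^*\le2^{-\lambda}$.

*Problem (Q).* Represent each existing decision as $R$ times an input in $[-1,1]$. Append vectors $s^+,s^-$ and a scalar $s^0$, each entry of which is represented as $\Theta(1+\text{input})\in[0,2\Theta]$. Choose $y$ and $r$ so that
$$y-r=\Big(z-s^++s^-,\ \ \textstyle\sum_l(s_l^++s_l^-)+s^0-\Theta\Big).$$
The triangle inequality gives $\|y-r\|_1\ge Z-\Theta$, and the output dimension is $q\le R^2+1$. On the event in (7), some round therefore costs at least $9R^2/q\ge4$. So $J_Q^*\ge2$ for false $\varphi$.

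For true $\varphi$, use the decisions behind (6), clipped to $[-R,R]$. If $Z\le\Theta$, let $s^\pm$ be the positive and negative parts of $z$, and let $s^0=\Theta-Z$. This makes $y=r$. Otherwise set the last inputs to zero.

Because the inputs are bounded, $\mathbb E\|y(k)-r\|_2^4\le\operatorname{poly}(|\varphi|,R)$. The Cauchy–Schwarz inequality gives
$$J_Q^*\le K\operatorname{poly}(|\varphi|,R)\sqrt\eta+\rho Km .$$
Some $R=\operatorname{poly}(|\varphi|,\lambda)$ makes both the first term and $K\eta$ at most $2^{-\lambda}$.

The polynomial-space algorithm is given in Appendix A.2. ∎

**Remark.** If only the final output is penalized, a single saturating actuator suffices. Split the blocks of the schedule for (Q) into scalars. Let the plant be two delay lines that record one input and one noise channel, and let $C$ form the schedule's output at the end. One round is played, and its optimal cost is at most $2^{-\lambda}+\rho K$ or at least $1/2$.

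### 3.4 Consequences for learning

RL produces actions rather than optimal values, but the hardness carries over. Consider *digital* policies, which read the state to polynomially many binary digits and return inputs of polynomial bit length. Call such a policy *adequate* for (S) if it succeeds with probability at least $P^*-1/2$. Call it adequate for (Q) if its cost is at most $1/4$ plus $J_Q^*$ times a fixed polynomial in the instance size.

**Corollary 1.** *Fix (S) or (Q). If a randomized polynomial-time algorithm, given the model, can run an adequate policy on every instance, then PSPACE = BPP. If every instance merely has an adequate policy computed by a circuit of polynomial size, then PSPACE = MA, and the polynomial hierarchy collapses.*

The proof is in Appendix A.3. The second statement applies to policy networks of polynomial size and precision, however long they are trained.

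Methods such as REINFORCE use the cost only by evaluating it on trajectories. In that access model, no complexity assumption is needed.

**Theorem 2.** *For every $\nu\ge1$ there are a plant and horizon of size $\operatorname{poly}(\nu)$, with inputs in a cube, and a family of convex $\operatorname{poly}(\nu)$-Lipschitz trajectory costs with the following property. Suppose an algorithm knows the plant and evaluates the cost and its subgradients on fewer than $2^\nu$ adaptively chosen trajectories. Then, for some cost in the family, it estimates the optimal expected cost to within $1$ with probability at most $1/2$.*

**Proof.** Take a field $\mathbb F$ of characteristic two with $4\nu\le|\mathbb F|<8\nu$. Label the $|\mathbb F|$-ary tree of depth $\nu$ by recursive secret sharing. The root has label $0$ or $1$. A node with label $\alpha$ draws an independent uniform $b\in\mathbb F$ and gives its child $\zeta\in\mathbb F$ the label $\alpha\zeta+b$.

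In the game, a register $\alpha'$ starts at $1$. In each of $\nu$ stages the player picks $b'$, fresh coins pick $\zeta$, and $\alpha'$ becomes $\alpha'\zeta+b'$. The player wins if the register ends at the label of the leaf selected by the coins. A wrong register becomes right with probability $1/|\mathbb F|$ per stage. So the value is $1$ for root $1$, and at most $1/4$ for root $0$.

This is a layered game, except that the accepting set $S_{\rm acc}(\xi)$ depends on the selected leaf. Follow Lemma 3 with $g_0$ replaced by the constant $1$ and with $v\in[0,1]^D$. In the cost $\|z\|_1$, replace the absolute residual of the last equation of (2) by
$$\omega(v)=\max_{\xi'\in\{0,1\}^h}\Big(1-p_{L+1}\big(S_{\rm acc}(\xi')\big)-3\|\xi'-c\|_1\Big)_+ .$$
On the cube, $\|\xi'-c\|_1$ is affine in $c$, so $\omega$ is convex. Charge this cost to the complete round of (5), with $K=T$. The plant does not depend on the labels.

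For root $1$, the winning strategy has $\omega=0$ and $\mathbb EX\le1$, as before. For root $0$, make the same replacement in $\Delta$, so that (4) still holds. Since $1-p_{L+1}(S_{\rm acc}(\xi))\le\omega+3\|\xi-c\|_1$, the proof of (3) gives
$$1-\mu_{L+1}(S_{\rm acc}(\xi))\le(4L+3)\Delta\le6L\Delta .$$
Hence $\mathbb EX\ge128$ for every strategy. An estimate to within $1$ thus reveals the root.

At any query, only a $\xi'$ with $\|\xi'-c\|_1\le1/3$ can affect $\omega$ locally, and there is at most one such $\xi'$. So each query reveals at most one leaf label.

For any set $Y$ of fewer than $2^\nu$ leaves, some valid labeling has root $1$ and vanishes on $Y$. This follows by induction on the depth, the case of depth zero being trivial. At most one child has $2^{\nu-1}$ or more leaves of $Y$ below it. Choose $b$ to give that child the label $0$, fill its subtree with zeros, and use multiples of the inductive labelings below the other children.

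Adding such a labeling is a bijection between the labelings with root $0$ and those with root $1$ that are consistent with a given transcript. The transcript therefore has the same law for both roots. ∎

## 4 Near-Optimal Affine Policies for Output-Feedback Control

The large gaps in Theorem 1 come from hard limits. We now show that they cannot occur when the cost is a norm and the inputs are unconstrained.

### 4.1 Policies as responses to innovations

Let $x(0)$ be Gaussian and independent of $w$, and let the policy observe only $o(k)=C_ox(k)+Fw(k)$. We assume no stability, controllability or observability. Let $\tau$ collect all states, observations and inputs, minus a fixed reference. The cost is $\mathbb E\|\tau\|$ for an arbitrary seminorm.

Write $J^*$ for the infimum over policies with integrable inputs. Write $J^{\rm aff}$ for the infimum over policies that are affine in the past and present observations.

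Apply Gram–Schmidt to the centered zero-input trajectory, taking the observations first and in time order. This gives independent standard Gaussians $g_1,\dots,g_d$, with $d\le\dim\tau$, such that
$$\tau=\tau^0+\sum_ig_iH_i+Gu .$$
The controller can subtract the effect of its own inputs. Observing $o(0),\dots,o(k)$ is therefore equivalent to observing $g_1,\dots,g_{d_k}$ for some $d_k$, and affine policies correspond to affine functions of these variables. This is the purified-output parametrization (Ben-Tal et al., 2006).

Let $V_i=\{Gu:u(k)=0\text{ whenever }d_k<i\}$, so that $V_0\supseteq V_1\supseteq\cdots$. Consider any random vector of the form
$$\bar\tau+\sum_{i=1}^dD_i(g_1,\dots,g_i),\qquad\bar\tau\in\tau^0+V_0,\quad D_i\in g_iH_i+V_i .\tag{8}$$
It is the trajectory of a policy, because $D_i-g_iH_i$ can be produced by inputs applied after $g_i$ is known. The policy can be taken affine if every $D_i$ is linear.

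### 4.2 Approximation guarantee

**Theorem 3.** *Let $N\ge2$ bound the dimension of $\tau$. For every seminorm,*
$$J^{\rm aff}\le(41+30\log_2N)\,J^* .$$
*If $\|\tau\|=\|W\tau\|_1$ for a matrix $W$ with at most $N$ rows, then*
$$J^{\rm aff}\le\big(12+25\sqrt{\ln N}\big)\,J^* .$$

The first bound covers sums of peak deviations, such as the frequency-control cost discussed by Cui et al. (2022). Finding the best affine policy is a convex problem. For (L), the best affine policy is linear by symmetry, and its cost is $\sqrt{2/\pi}$ times a sum of Euclidean norms of affine functions of the gains. One second-order cone program thus approximates (L) within $O(\sqrt{\log N})$.

The proof projects a nonlinear policy onto the affine functions of the noise. The projection is bounded by the argument for Pisier's $K$-convexity inequality (Pisier, 1989, Chapter 2). That argument needs a second moment, which we first obtain by a causal truncation.

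**Proof.** We work modulo the null space of the seminorm, so that it is a norm. Fix a policy with finite cost $J$. By Jensen's inequality we may average out its seed.

*Truncation.* Let $M_i=\mathbb E[\tau\mid g_1,\dots,g_i]$. Then $M_i-M_{i-1}\in g_iH_i+V_i$. Choose $\phi_i\in H_i+V_i$ of least norm. We have $|g_i|\,\|\phi_i\|\le\|M_i-M_{i-1}\|$, and the right side has mean at most $2J$. So $\|\phi_i\|\le3J$. If $J=0$, the affine trajectory $M_0+\sum_ig_i\phi_i$ has cost zero, so assume $J>0$.

Let $\sigma$ be the first $i$ with $\|M_i\|>N^2J$, or $\infty$ if there is none. Then $\sigma\ge1$, and Doob's inequality gives $\mathbb P(\sigma<\infty)\le N^{-2}$. Define
$$\tau'=M_0+\sum_iD_i,\qquad D_i=(M_i-M_{i-1})\mathbf 1\{\sigma>i\}+g_i\phi_i\mathbf 1\{\sigma\le i\}.$$
This has the form (8). It equals $\tau$ when $\sigma=\infty$, and it always satisfies $\|\tau'\|\le N^2J+3J\|g\|_1$. Since $\mathbb E\|g\|_1^2\le N^2$, the Cauchy–Schwarz inequality gives
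$$\mathbb E\|\tau'\|\le5J,\qquad\big(\mathbb E\|\tau'\|^2\big)^{1/2}\le4N^2J.\tag{9}$$

*Projection.* Write the Hermite expansion $\tau'=\sum_{l\ge0}\tau_l$, where $\tau_0=\mathbb E\tau'$ and $\tau_1=\sum_ig_i\,\mathbb E[g_i\tau']$. For $j<i$ we have $\mathbb E[g_iD_j]=0$. For $j\ge i$ we have $D_j-g_jH_j\in V_i$. Hence $\mathbb E[g_i\tau']\in H_i+V_i$, and likewise $\tau_0\in\tau^0+V_0$. So $\tau_0+\tau_1$ is the trajectory of an affine policy, and
$$J^{\rm aff}\le5J+\mathbb E\|\tau_1\| .$$

*General norms.* Let $g'$ be an independent copy of $g$. For $|t|\le1$, Mehler's formula reads
$$\sum_lt^l\tau_l(g)=\mathbb E_{g'}\,\tau'\big(tg+\sqrt{1-t^2}\,g'\big).$$
This series therefore has expected norm at most $5J$. By John's theorem, some Euclidean norm satisfies $\|x\|\le|x|\le\sqrt N\|x\|$. Orthogonality and (9) then give $\mathbb E\|\tau_l\|\le4N^{5/2}J$ for every $l$.

Put $\ell=\lceil\log_2(4N^{5/2})\rceil$. For $|t|\le1/2$, the polynomial $\sum_{l\le\ell}t^l\tau_l$ has expected norm at most $6J$. Bernstein's inequality states that a real polynomial $p$ of degree at most $\ell$ satisfies $|p'(0)|\le2\ell\max_{|t|\le1/2}|p(t)|$. Apply it after composing with a norming functional of $\tau_1$ for the norm $\mathbb E\|\cdot\|$. This gives $\mathbb E\|\tau_1\|\le12\ell J$, and $5+12\ell\le41+30\log_2N$.

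*The $\ell_1$ norm.* Let $z$ be a coordinate of $W\tau'$. Its first Hermite component is $\alpha\gamma$, where $\gamma$ is a standard Gaussian and $\alpha=\mathbb E[z\gamma]\ge0$. With $t=\sqrt{24\ln N}$, Hölder's inequality and (9) give
$$\alpha\le t\,\mathbb E|z|+4N^2J\cdot3^{1/4}\,\mathbb P(|\gamma|>t)^{1/4}\le t\,\mathbb E|z|+7J/N .$$
Summing over the coordinates gives $\mathbb E\|W\tau_1\|_1\le(5t+7)J$.

Both claims follow by letting $J$ decrease to $J^*$. ∎

## 5 Example

The factor $\sqrt{\log N}$ cannot be improved, even for a noise-free plant with a random initial state. Let $a_1,\dots,a_m$ be a $1/2$-net of the unit sphere in $\mathbb R^d$, with $m\le5^d$. Let $x(0)\sim\mathcal N(0,I_d)$ be observed, and take
$$x(1)=x(0)-\sum_iu_ia_i,\qquad\text{cost}=\mathbb E\big(\|x(1)\|_1+\|u\|_1\big).$$

A nonlinear policy can repeatedly subtract the nearest net direction, scaled by the length of the residual. Each step at least halves that length. In the limit $x(1)=0$ and $\|u\|_1\le2\|x(0)\|_2$, so $J^*\le2\sqrt d$.

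Now take an affine policy $u_i=b_i^\top x(0)+\text{const}$. A Gaussian with standard deviation $\varsigma$ has mean absolute value at least $\sqrt{2/\pi}\,\varsigma$. The Euclidean norms of the rows of a square matrix sum to at least its trace. The cost is therefore at least
$$\sqrt{2/\pi}\,\Big(\operatorname{tr}\big(I-\textstyle\sum_ia_ib_i^\top\big)+\sum_i\|b_i\|_2\Big)\ge\sqrt{2/\pi}\;d .$$
With $N=5^d+4d$, we get $J^{\rm aff}/J^*\ge\sqrt{d/(2\pi)}=\Omega(\sqrt{\log N})$.

## 6 Conclusions

Unlimited trajectories do not make optimal control of linear systems efficient. Gaussian noise together with saturation, output limits or an $\ell_1$ cost gives PSPACE-hard problems. For norm costs, affine policies with memory are within a logarithmic factor of optimal.

The lower bounds concern worst-case plants of growing dimension, and they leave room for efficient methods on structured ones. Whether (L) admits a constant-factor approximation in polynomial time remains open.

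## Appendix

### A.1 Proof of Lemma 1

We may assume $\varphi=Q_1x_1\cdots Q_\nu x_\nu\,\psi$, where $\psi$ is a conjunction of clauses with at most three literals. We may also assume that each variable occurs at most five times. To arrange this, replace the occurrences of each variable by new variables, quantified existentially and innermost, and link them to the original by a chain of equivalences.

Let $I=\nu+\nu(\nu+1)/2$, and take a field $\mathbb F$ of characteristic two with $20I\le|\mathbb F|<40I$. Represent $\neg x$ by $1-x$, and put
$$\Phi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big).$$
For a polynomial $p$, let $p_0,p_1$ be its restrictions to $x_i=0,1$, and define
$$\forall_ip=p_0p_1,\qquad\exists_ip=1-(1-p_0)(1-p_1),\qquad\mathsf L_ip=(1-x_i)p_0+x_ip_1 .$$
Let $O_1,\dots,O_I$ be the sequence
$$Q_1,\mathsf L_1,\ Q_2,\mathsf L_1,\mathsf L_2,\ \dots,\ Q_\nu,\mathsf L_1,\dots,\mathsf L_\nu .$$
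Put $\Phi_I=\Phi$ and $\Phi_{j-1}=O_j\Phi_j$. The operators $\mathsf L_i$ preserve values at Boolean points, so $\Phi_0$ is the truth value of $\varphi$. Every $\Phi_j$ has degree at most five in each variable, because each quantifier acts on a multilinear polynomial.

The game keeps a claim $\alpha$, initially $1$, for the value of $\Phi_{j-1}$ at a current point $\zeta$. In stage $j$, where $O_j$ acts on $x_i$, it proceeds as follows.

1. The player enters a univariate polynomial $p$ of degree at most five.
2. The game checks that applying $O_j$ to $p$ gives $\alpha$. If $O_j=\mathsf L_i$, the result is evaluated at the current $\zeta_i$.
3. Fresh coins give a new uniform $\zeta_i\in\mathbb F$, and $\alpha$ becomes $p(\zeta_i)$.

The game accepts if all checks pass and finally $\alpha=\Phi(\zeta)$.

If $\varphi$ is true, the player wins surely by entering $\Phi_j$ as a function of $x_i$, with the other variables fixed at $\zeta$. If the claim is false and the check passes, then $p$ differs from that polynomial. The new claim is then false except with probability $5/|\mathbb F|$. So for false $\varphi$ the value is at most $5I/|\mathbb F|\le1/4$.

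The point $\zeta$ is never stored. Each of its coordinates is a block of coins whose position does not depend on the play, and it is read again when needed. The value $\Phi(\zeta)$ is computed one clause at a time. Eight field registers and a failure flag suffice, so $|S|\le2|\mathbb F|^8$. There are polynomially many layers, and their maps can be tabulated in polynomial time. ∎

### A.2 The polynomial-space algorithm

Let $s$ be the instance size. We may treat policies as functions of past noise, since the part of $w(k)$ that does not affect the state acts as a seed.

Truncate each noise entry to $[-p,p]$ and round it to a multiple of $2^{-p}$. For a fixed policy, using the rounded noise in the dynamics changes the expected cost by at most $2^{\operatorname{poly}(s)-\Omega(p)}$. For (L) this follows from the Lipschitz property. For (Q) it follows from the bounded inputs and the Cauchy–Schwarz inequality.

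The rounded problem has independent, finitely supported noise, so its optimum is given by the Bellman recursion. In (L), an optimal input has norm at most the cost-to-go of the zero input, which is at most $2^{\operatorname{poly}(s)}(p+\|x(k)\|_1)$. By induction over the $K$ steps, optimal states and inputs are bounded by $2^{\operatorname{poly}(s)}p$. The same bound is immediate for (Q).

Restricting the inputs to this range and to multiples of $2^{-p}$ causes another error of at most $2^{\operatorname{poly}(s)-\Omega(p)}$. Some $p=\operatorname{poly}(s,\lambda)$ makes the total error smaller than $2^{-\lambda-1}$.

What remains is a tree of depth $2K$ of minima and weighted averages, whose branches have labels of polynomial length. The Gaussian weights can be computed to any polynomial number of digits. Depth-first evaluation to within $2^{-\lambda-1}$ uses polynomial space. ∎

### A.3 Proof of Corollary 1

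Use Theorem 1 with $\lambda=|\varphi|$ and, for (Q), with $\rho=2^{-\lambda}/(Km)$. Simulate one run of the policy, and accept if $Z\le\Theta+2.5R$ in every round.

Suppose $\varphi$ is true and sufficiently long. An adequate policy for (S) has $Z\le\Theta$ throughout with probability at least $1/2-2^{-\lambda}$. An adequate policy for (Q) has expected cost at most $1/2$. Its cost is then below $1$ with probability at least $1/2$, and in that case $Z\le\Theta+\sqrt q\le\Theta+2R$ throughout. If $\varphi$ is false, (7) bounds the acceptance probability of every policy by $2^{-\lambda}$.

Finite precision suffices for the simulation. For a fixed input sequence, each state coordinate is a rational number plus an integer combination of Gaussians. It is either computed exactly or has variance at least one. There are only $2^{\operatorname{poly}(|\varphi|)}$ digital input sequences. By a union bound, polynomially many digits of each Gaussian reproduce all digits that the policy reads, except with exponentially small probability. The margins in the test absorb the remaining numerical error.

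Repeating the test gives a BPP algorithm for $\varphi$ in the first case. In the second case, Merlin sends the circuit and Arthur runs the test, which is an MA protocol. ∎
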